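# Random Split Size Theorem for a Quadratic Penalty

Claude

*Autonomous unpublished manuscript*

When a penalty parameter is tuned on a validation set, the known sharp oracle inequalities have two remainder terms. One is nearly parametric. The other, which we call the cross term, is the geometric mean of the first term and the oracle error, and it dominates in nonparametric problems. We ask at how many split sizes the cross term is actually incurred.

For smoothing splines and kernel ridge regression with one penalty parameter, under conditions (A1)–(A3) below, it is incurred at very few. Under Gaussian errors, every fixed split into parts of comparable size incurs it for some regression function. But no regression function incurs it at many split sizes, so drawing the split size at random removes it.

The observations are i.i.d. with

$$y=g^*(x)+\epsilon$$

where $\epsilon$ is independent of $x$, centered and sub-gaussian, with variance $\sigma^2>0$. Let $\|\cdot\|$ be the $L^2$ norm under the law of $x$. Take an orthonormal system $(\phi_j)$ and numbers $a_j\ge 0$, and define

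$$P\Big(\sum_j\theta_j\phi_j\Big)=\sum_j a_j\theta_j^2,\qquad \mathcal G=\Big\{g=\sum_j\theta_j\phi_j:\ \|g\|^2+P(g)<\infty\Big\}$$

We assume that, for some $\alpha>1$,

- **(A1)** $c_1j^\alpha\le 1+a_j\le c_2j^\alpha$ for all $j$.
- **(A2)** $\sup_x\sum_j\phi_j(x)^2/(1+\lambda a_j)\le c_3\lambda^{-1/\alpha}$ for $0<\lambda\le1$.
- **(A3)** $g^*\in\mathcal G$ and $P(g^*)\le1$.

The standard example is $P(g)=\int_0^1(g^{(r)})^2$ with a design density bounded above and below. There $\alpha=2r$, and (A2) is the Gagliardo–Nirenberg inequality.

The training set $T$ has $n=n_T$ points and the validation set $V$ has $n_V$ points. Fix $\kappa$ with $\alpha/(\alpha+1)<\kappa<\alpha/2$ and let $\Lambda=[n^{-\kappa},1]$. The fitted models and the selected parameter are

$$\hat g(\cdot|\lambda)=\arg\min_{g\in\mathcal G}\|y-g\|_T^2+\lambda P(g),\qquad \hat\lambda\in\arg\min_{\lambda\in\Lambda}\|y-\hat g(\cdot|\lambda)\|_V^2$$

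The regret is

$$\mathrm{Reg}_n=\|\hat g(\cdot|\hat\lambda)-g^*\|_\bullet^2-\min_{\lambda\in\Lambda}\|\hat g(\cdot|\lambda)-g^*\|_\bullet^2$$

where $\|\cdot\|_\bullet$ is either $\|\cdot\|_V$ or $\|\cdot\|$. Our results hold for both.

For $n_V\asymp n$, Lemma 1 of the note *Training/Validation Split Theorem* (2016) bounds the regret in the validation norm by

$$O_p\left(\frac{\log n}{n}\right)+O_p\left(\sqrt{\frac{\log n}{n}}\ \min_{\lambda\in\Lambda}\|\hat g(\cdot|\lambda)-g^*\|_V\right)$$

See also Theorem 1 of Feng and Simon (arXiv:1903.12297). The worst-case squared oracle error is of order $n^{-\alpha/(\alpha+1)}$. Up to logarithms, the bound is therefore $n^{-\rho}$, where

$$\rho=\frac{2\alpha+1}{2\alpha+2}$$

For cubic splines $\rho=9/10$. We will prove that, apart from training designs of exponentially small probability,

$$\sum_{n_0\le n\le N}\mathbb E\,\mathrm{Reg}_n\le C\log N$$

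Summing the earlier bound gives $N^{1/10}$ for cubic splines, up to logarithms.

The cross term also appears in the bound of Kneip (*Ann. Statist.*, 1994) for ordered linear smoothers. For general dictionaries no selection rule avoids it; see Lecué and Mendelson (*Probab. Theory Related Fields*, 2009). Bellec and Yang (ICML, 2020) remove it for Tikhonov regularization with fixed design, by returning a mixture of fits. Härdle, Hall and Marron (*JASA*, 1988) obtain regret of order $1/n$ for bandwidth selection when the risk has a fixed asymptotic shape with one nondegenerate minimum. Our bound concerns ordinary validation, assumes nothing about the shape of the risk, and is uniform over (A3). We know of no earlier bound of this kind.

The sections are as follows.

1. Theorem 1 bounds the average regret along any monotone bias-variance curve.
2. Theorem 2 applies it under (A1)–(A3).
3. Lemma 1 gives the rate for a random split size.
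4. Theorem 3 shows that the cross term is real, and that Lemma 1 is optimal up to a logarithm for wide enough ranges of split sizes.
5. Theorem 4 drops (A1)–(A3) when the validation covariates repeat the training covariates.

We write $\mathbb E[X;\Omega]=\mathbb E[X1_\Omega]$, and $[t,t']$ for the interval between two points in either order. In Sections 2–4 and the Appendix, constants may depend on $c_1,c_2,c_3,\alpha,\kappa$, the law of $\epsilon$, and the constant $\gamma$ below. They do not depend on $g^*$.

## 1 Theorem 1

Let $B$ and $D$ be $C^1$ functions on a compact interval $I$, with

$$\beta=B'\ge0,\qquad v=-D'>0$$

For $s>0$, put $R_s=B+sD$ and $w_s=\beta+sv$. Let $t_s$ be the smallest minimizer of $R_s$.

For each $s$ under consideration, suppose we have a compact interval $I_s\subset I$ containing $t_s$, an event $\Omega_s$, and random $C^1$ functions $L$ and $\hat L$ on $I_s$. Put

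$$\Xi=|L'-R_s'|+|\hat L'-R_s'|$$

Suppose that, for a constant $M\ge1$,

$$\mathbb E\big[\Xi(t)^4;\Omega_s\big]\le M^4\big(s\,w_s(t)\big)^2\qquad\text{for all }t\in I_s\tag{1}$$

Let $\hat t$ minimize $\hat L$, and let $r(s)=\mathbb E[L(\hat t)-\min L;\Omega_s]$.

**(a)** If these conditions hold for all $s\in[s_0,2s_0]$, then for a universal constant $C$,

$$\frac1{s_0}\int_{s_0}^{2s_0}r(s)\,ds\le CM^4s_0|I|$$

**(b)** If they hold for $s=\sigma^2/n$ with $2\le n_0\le n\le N$, and also $w_s\le M$ on $I_s$, then for a constant $C$ depending only on $M$ and $\sigma$,

$$\sum_{n=n_0}^Nr(\sigma^2/n)\le C\left(|I|+\log N\int_I\min(1,1/v)\,dt\right)$$

### Proof

The cross term comes from near ties between distant minima of $R_s$, and changing $s$ breaks these ties. Breaking ties by a linear tilt is the idea of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987) and of the perturbed leader of Kalai and Vempala (2005). Here the sample size supplies the tilt.

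**1. Bound the regret by an integral**

By Lemma tilting (see Appendix), there is a function $p:I\to[0,\infty]$, not depending on $s$, such that

$$R_s(t')-R_s(t_s)\ge\frac12\int_{[t_s,t']}w_s\Delta_s\,dt,\qquad \Delta_s(t)=1-\min\left(\frac{p(t)}s,\frac s{p(t)}\right)$$

Let $\tilde t$ minimize $L$, and let $t'$ be $\hat t$ or $\tilde t$. Comparing $t'$ with $t_s$ in the function that it minimizes gives

$$R_s(t')-R_s(t_s)\le\int_{[t_s,t']}\Xi\,dt$$

Hence

$$\int_{[t_s,t']}\Xi\,dt\le2\int_{[t_s,t']}\Xi\,dt-\big(R_s(t')-R_s(t_s)\big)\le Y:=\int_{I_s}\Big(2\Xi-\tfrac12w_s\Delta_s\Big)_+dt$$

Since $\hat L(\hat t)\le\hat L(\tilde t)$,

$$L(\hat t)-L(\tilde t)\le\int_{[\hat t,\tilde t]}|L'-\hat L'|\,dt\le2Y$$

For $z,c>0$ we have $(z-c)_+\le\min(z,z^4/c^3)$. With $W_s=w_s/s=\beta/s+v$, condition (1) now gives

$$r(s)\le CM^4\int_{I_s}f_s(t)\,dt,\qquad f_s=s\min\left(\sqrt{W_s},\ \frac1{W_s\Delta_s^3}\right)\tag{2}$$

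**2. Average over $s$ with $t$ fixed**

If $\Delta_s\ge1/2$, then $W_s\ge v$ implies

$$f_s\le8s\min(1,1/v)\tag{3}$$

For the other values of $s$ we use the identity, valid for every $W>0$,

$$\int_{\mathbb R}\min\left(\sqrt W,\ \frac1{W|z|^3}\right)dz=3\tag{4}$$

For (a), if $p(t)\notin[s_0/2,4s_0]$ then (3) applies throughout. Otherwise $\Delta_s\ge|s-p(t)|/(4s_0)$, and $W_s$ is within a factor 2 of $W_{s_0}$, so (4) applies. In both cases $\int_{s_0}^{2s_0}f_s\,ds\le Cs_0^2$. Integrating over $t$ proves (a).

For (b), put $n^*=\sigma^2/p(t)$ and sum over those $n$ for which $t\in I_s$.

- By (3), the terms with $n\notin[n^*/2,2n^*]$ total at most $C\log N\min(1,1/v)$.
- For $n\in[n^*/2,2n^*]$, both $s$ and $W_s$ are within a factor 2 of their values at $n^*$, and $\Delta_s\ge|n-n^*|/(2n^*)$. The terms with $|n-n^*|\ge1$ total at most $C$, by comparison with the integral (4).
- At most two terms remain, and each is at most $\sqrt{sw_s}\le C$.

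Integrating over $t$ proves (b). ∎

## 2 Theorem 2

Assume (A1)–(A3), and fix $\gamma>0$. For each $n$, let the validation size be any integer $n_V\ge\gamma n$.

Then there are constants $c,C,n_0$ and events $\Omega_n$, depending only on the training covariates, such that for $n,N\ge n_0$,

$$Pr(\Omega_n^c)\le\exp\left(-cn^{1-2\kappa/\alpha}\right)$$

and

$$\sum_{n=n_0}^N\mathbb E[\mathrm{Reg}_n;\Omega_n]\le C\log N$$

### Proof

We identify functions with their coefficient sequences. Put $t=\log\lambda$, $s=\sigma^2/n$ and $d_\lambda=\lambda^{-1/\alpha}$. Primes denote derivatives in $t$. On $\Lambda$ we have $1\le d_\lambda\le n^{\kappa/\alpha}\le\sqrt n$.

**1. Define the bias-variance curve**

Let $\theta_j$ be the coefficients of $g^*$. Put

$$h_j=\frac1{1+\lambda a_j},\qquad H=\mathrm{diag}(h_j),\qquad b=(I-H)g^*$$

and take $B=\|b\|^2$ and $D=\sum_jh_j^2$. Since $h_j'=-h_j(1-h_j)$, we have $b'=Hb$ and

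$$\beta=2\|H^{1/2}b\|^2,\qquad v=2\sum_jh_j^2(1-h_j)$$

By (A1), $\sum_jh_j\le Cd_\lambda$. Also by (A1), for a large constant $K$, the indices $j\in[Kd_\lambda,2Kd_\lambda]$ have $1\le\lambda a_j\le C$. Thus

$$D\asymp v\asymp d_\lambda$$

By (A3),

$$B\le\|H^{-1/2}b\|^2=\sum_j\lambda a_j(1-h_j)\theta_j^2\le\lambda$$

By (A2) and Cauchy–Schwarz, every $f\in\mathcal G$ satisfies

$$\|f\|_\infty^2\le c_3d_\lambda\|H^{-1/2}f\|^2\tag{5}$$

In particular $\|b\|_\infty+\|b'\|_\infty\le C$, because $d_\lambda\lambda\le1$. Writing $w=w_s$, we also have $c\,d_\lambda/n\le w\le C$ on $\Lambda$.

Take $I=[-\kappa\log N,0]$ and $I_s=[-\kappa\log n,0]$. Comparing $t_s$ with the point $\lambda=n^{-\alpha/(\alpha+1)}$ gives $D(t_s)\le Cn^{1/(\alpha+1)}$. So $e^{t_s}\ge cn^{-\alpha/(\alpha+1)}$, and $t_s\in I_s$ for $n\ge n_0$.

**2. Separate out the effect of the training design**

We expand around the population operator, as is usual for kernel ridge regression (Caponnetto and De Vito, 2007). Let $\nu_T$ and $\nu_V$ denote an average over $T$ or $V$ minus its expectation. Define

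$$\psi(x)=\big(\sqrt{h_j}\,\phi_j(x)\big)_j,\qquad A=\nu_T(\psi\psi^\top),\qquad \xi=\nu_T(\epsilon\psi)$$

Note that $\|\psi(x)\|^2\le c_3d_\lambda$ and $\mathbb E\psi\psi^\top=H$.

Let $\Omega_n$ be the event that $\|A\|_{HS}\le1/2$ at $\lambda=n^{-\kappa}$. The entries of $A$ are $\sqrt{h_jh_k}\,\nu_T(\phi_j\phi_k)$, so on $\Omega_n$ the same bound holds throughout $\Lambda$. We have $\mathbb E\|A\|_{HS}\le c_3d_\lambda/\sqrt n$, and changing one covariate changes $\|A\|_{HS}$ by at most $2c_3d_\lambda/n$. McDiarmid's inequality gives the stated bound on $Pr(\Omega_n^c)$.

On $\Omega_n$ the fit is unique and smooth in $t$. Write

$$u=\hat g(\cdot|\lambda)-g^*=\bar u+e,\qquad \bar u=H^{1/2}\xi-b$$

Then $\bar u'=-H^{1/2}(I-H)\xi-Hb$. With $\Gamma_{jk}=\nu_T(\phi_j\phi_k)$, the normal equations read

$$(H^{-1}+\Gamma)e=-\Gamma\bar u$$

Differentiate using $(H^{-1})'=H^{-1}-I$, and multiply both equations by $H^{1/2}$:

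$$
\begin{aligned}
(I+A)H^{-1/2}e&=-A\xi+\nu_T(b\psi)\\
(I+A)H^{-1/2}e'&=-(I-H)H^{-1/2}e+A(I-H)\xi+\nu_T(b'\psi)
\end{aligned}
$$

Write $[X]_q=(\mathbb E[\|X\|^q;\Omega_n])^{1/q}$. We use the inequalities (M1)–(M4) of Lemma moments (see Appendix). By (M1),

$$[\xi]_8\le C\sqrt{d_\lambda/n},\qquad \big[\|A\|_{HS}\big]_8\le Cd_\lambda/\sqrt n$$

$$[\nu_T(b\psi)]_8+[\nu_T(b'\psi)]_8\le C\sqrt{d_\lambda\lambda/n}+Cn^{-7/8}\sqrt{d_\lambda}\le Cn^{-1/2}$$

Given the covariates, $\xi$ has covariance $s(H+A)$, and $\|H+A\|_{op}\le3/2$ on $\Omega_n$. By (M3),

$$[A\xi]_8+[A(I-H)\xi]_8\le Cn^{-1/2}\big[\|A\|_{HS}\big]_8\le Cn^{-1/2}$$

Since $\|(I+A)^{-1}\|_{op}\le2$, we conclude that

$$[H^{-1/2}e]_8+[H^{-1/2}e']_8\le Cn^{-1/2}\tag{6}$$

Combining these bounds with (5) and $d_\lambda\le\sqrt n$ gives

$$[H^{1/2}\bar u]_8+[u']_8\le C\sqrt w,\qquad \big[\|u\|_\infty\big]_8+\big[\|u'\|_\infty\big]_8\le C\tag{7}$$

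**3. Verify condition (1)**

Take $L=\|u\|_\bullet^2$ and $\hat L=\|y-\hat g(\cdot|\lambda)\|_V^2$. We start with the population loss:

$$\big(\|u\|^2\big)'=2\langle\bar u,\bar u'\rangle+2\langle H^{1/2}\bar u,H^{-1/2}e'\rangle+2\langle e,u'\rangle$$

By (6), (7) and Hölder's inequality, the last two terms have $[\cdot]_4\le C\sqrt{w/n}$. The first term is

$$2\langle\bar u,\bar u'\rangle=\beta-Q+2\nu_T(\epsilon f),\qquad Q=2\xi^\top H(I-H)\xi,\qquad f=H(I-2H)b$$

Here $\|f\|^2\le\beta/2$, and $\|f\|_\infty\le C$ by (5). So (M2) gives $[\nu_T(\epsilon f)]_4\le C\sqrt{w/n}$.

Given the covariates, $Q$ is a quadratic form in the errors. On $\Omega_n$ its matrix has Hilbert–Schmidt norm at most $3\|H(I-H)\|_{HS}/n\le C\sqrt{d_\lambda}/n$. Its conditional mean is

$$sv+2s\,\mathrm{tr}\big(H(I-H)A\big)$$

and the trace is at most $C\sqrt{d_\lambda}$ in absolute value. By (M4),

$$[Q-sv]_4\le C\sqrt{d_\lambda}/n\le C\sqrt{w/n}$$

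Since $R_s'=\beta-sv$, we have shown that $[(\|u\|^2)'-R_s']_4\le C\sqrt{w/n}$.

The validation set adds two terms:

$$\big(\|u\|_V^2\big)'-\big(\|u\|^2\big)'=2\nu_V(uu'),\qquad \hat L'-\big(\|u\|_V^2\big)'=-2\nu_V(\epsilon u')$$

Given $T$, (M2) bounds their $L^4$ norms by

$$C\big(1+\|u\|_\infty\big)\left(\frac{\|u'\|}{\sqrt n}+\frac{\|u'\|_\infty}{n}\right)$$

By (7), both terms have $[\cdot]_4\le C\sqrt{w/n}$. This proves (1).

**4. Apply Theorem 1**

We have $|I|=\kappa\log N$ and $\int_Iv^{-1}dt\le C\int_{-\infty}^0e^{t/\alpha}dt\le C$. Part (b) gives the result. ∎

## 3 Lemma 1 with a random split size

Assume (A1)–(A3), and suppose there are $N$ observations in total, with $N$ large. Draw $n_T$ uniformly from a set of $k$ integers in $[N/3,2N/3]$, independently of the data. Use the other observations for validation. Then

$$\mathbb E[\mathrm{Reg};\Omega_{n_T}]\le\frac{C\log N}{k}$$

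In particular, if $k\asymp N$, then uniformly over (A3),

$$\|\hat g(\cdot|\hat\lambda)-g^*\|_\bullet^2\le\min_{\lambda\in\Lambda}\|\hat g(\cdot|\lambda)-g^*\|_\bullet^2+O_p\left(\frac{\log N}N\right)$$

As before, the oracle uses the training set that was drawn.

### Proof

Apply Theorem 2 with $\gamma=1/2$, taking $n_V=N-n$ for the $k$ sizes in question. All terms in the sum are nonnegative, so we may drop the others and divide by $k$. Markov's inequality gives the second statement. ∎

## 4 Understanding the exceptional split sizes

### Theorem 3

Assume (A1) and (A2), Gaussian errors, and $\gamma n\le n_V\le n/\gamma$.

There is a constant $c>0$ with the following property. For every large $\bar n$ there are functions $g_+$ and $g_-$ satisfying (A3) such that, whenever $|n-\bar n|\le\bar n^\rho$,

$$\mathbb E_{g_+}[\mathrm{Reg}_n;\Omega_n]+\mathbb E_{g_-}[\mathrm{Reg}_n;\Omega_n]\ge c\,\bar n^{-\rho}$$

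This holds with $\hat\lambda$ replaced by any rule $\check\lambda(T,V)\in\Lambda$.

Now let the $k$ sizes in Lemma 1 be consecutive, and take $\bar n$ to be the smallest. Averaging Theorem 3 over them shows that the worst-case expected regret is at least

$$c\min\left(N^{-\rho},\ 1/k\right)$$

So Lemma 1 is optimal up to its logarithm for all $k\ge N^\rho$. For cubic splines, the worst-case regret is at least $cN^{-9/10}$ with a fixed split, and at most $C\log N/N$ when $k\asymp N$.

### Proof

**1. Construct a tie**

Put $\bar s=\sigma^2/\bar n$ and $j=\lfloor\delta\bar n^{1/(\alpha+1)}\rfloor$, where $\delta$ is a small constant. Write $h=h_j$ and $F=(1-h)^2$. The signal $\tau\phi_j$ has $B=\tau^2F$. For $t<0$ define

$$q(t)=\frac{D(t)-D(0)}{F(0)-F(t)}$$

At $\lambda=1/a_j$ we have $q\le Cj$. Next, $F'=2h(1-h)^2\le2/(\lambda a_j)$, so $v/F'\ge ca_j\lambda^{1-1/\alpha}$. This lower bound increases with $\lambda$. Therefore

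$$q(t)\ge cj(\lambda a_j)^{1-1/\alpha}$$

We also have $q(t)\ge D(t)-D(0)\ge c\lambda^{-1/\alpha}-C$.

It follows that $q$ attains its minimum at a point $t_1$ with $e^{t_1}a_j\asymp1$, and that $q(t_1)\asymp j$. These constants do not depend on $\delta$.

Set $\tau_0^2=\bar s\,q(t_1)$ and $g_0=\tau_0\phi_j$. For this signal, both $t_1$ and $0$ minimize $R_{\bar s}$. We have $P(g_0)\le C\delta^{\alpha+1}\le1/2$ once $\delta$ is small. For some constant $c_0>0$ and all large $\bar n$,

$$h(t_1)\ge c_0,\qquad h(0)\le c_0/4$$

Put $\omega=\bar s\sqrt j$, so that $\omega\asymp\tau_0\sqrt{\bar s}\asymp\bar n^{-\rho}$.

**2. Show that the tie survives the noise**

In this step the data are generated by $g_0$, and expectations are restricted to $\Omega_n$. Let $u=\hat g(\cdot|\lambda)-g_0$ and $L=\|u\|_\bullet^2$.

Since $\beta\le2\tau_0^2\le C\bar sj$, we can choose $t_0=t_1-K_0$, with $K_0$ constant, so that $\beta\le sv/2$ for $t\le t_0$. On that range $R_s'\le-w_s/3$. By (1),

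$$\mathbb E\sup_{t\le t_0}\big(L(t_0)-L(t)\big)\le\int_{t\le t_0}\mathbb E(\Xi-w_s/3)_+\,dt\le Cs\int_{-\infty}^0\frac{dt}v\le C\omega$$

On $[t_0,0]$, we use $\int\sqrt{F'}\,dt\le2\sqrt2$ and $|s-\bar s|\le C\bar s/\sqrt j$. Condition (1) gives

$$\mathbb E\int_{t_0}^0|L'-R_{\bar s}'|\,dt\le C\int_{t_0}^0\left(\tau_0\sqrt{sF'}+s\sqrt v+|s-\bar s|v\right)dt\le C\omega$$

Both $t_1$ and $0$ minimize $R_{\bar s}$, so these two bounds imply

$$\mathbb E\big[\max(L(t_1),L(0))-\min L\big]\le C\omega$$

Next let $m(t)=\langle u,\phi_j\rangle_\bullet$. For the population norm,

$$m'-\tau_0h'=h'\nu_T(\epsilon\phi_j)+\langle e',\phi_j\rangle$$

For the validation norm we add $\nu_V(u'\phi_j)$. By (6) and (7), each of these terms has mean absolute value at most $C/\sqrt n$. Hence

$$\mathbb E\int_{I_s}|m'-\tau_0h'|\,dt\le\frac{C\log n}{\sqrt n}=o(\tau_0)$$

By Markov's inequality, there are a constant $K_1$ and a set of data $\mathcal E\subset\Omega_n$ with $Pr_{g_0}(\mathcal E)\ge1/2$ on which

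$$\max(L(t_1),L(0))\le\min L+K_1\omega,\qquad \int_{I_s}|m'-\tau_0h'|\,dt\le c_0\tau_0/8$$

**3. Compare two nearby signals**

We use Le Cam's two-point method. Put $g_\pm=(\tau_0\pm K\sqrt{\bar s})\phi_j$. For fixed $K$ and large $\bar n$, these satisfy (A3). On the same data, the loss relative to $g_\pm$ is

$$L(t)\mp2K\sqrt{\bar s}\,m(t)$$

plus a term that does not depend on $t$.

Let $\check t=\log\check\lambda$ and work on $\mathcal E$. If $h(\check t)\le c_0/2$, compare $\check t$ with $t_1$ under $g_+$. Otherwise compare $\check t$ with $0$ under $g_-$. In either case the regret is at least

$$Kc_0\tau_0\sqrt{\bar s}/4-K_1\omega$$

which exceeds $\omega$ for a large constant $K$.

One of these two cases is an event $\mathcal A$ with $Pr_{g_0}(\mathcal A)\ge1/4$. By Cauchy–Schwarz and the Gaussian likelihood ratio,

$$Pr_{g_0}(\mathcal A)^2\le Pr_{g_\pm}(\mathcal A)\left(\mathbb E\exp\left(K^2\phi_j(x)^2/\bar n\right)\right)^{n+n_V}$$

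Taking $\lambda=j^{-\alpha}$ in (A2) gives $\|\phi_j\|_\infty^2\le Cj=o(\bar n)$. The last factor is thus at most $(1+2K^2/\bar n)^{n+n_V}\le C$. So $\mathcal A$ has probability at least $c$ under the corresponding signal, and the theorem follows. ∎

## 5 Theorem 4 for repeated covariates

Here we drop (A1)–(A3). Suppose $T$ and $V$ have the same $n$ fixed covariates, with independent $N(0,\sigma^2)$ errors. Let the vector of fitted values be

$$(I+\lambda\mathbf K)^{-1}y,\qquad\lambda\in[\lambda_{min},\lambda_{max}]\subset(0,\infty)$$

where $\mathbf K$ is any positive semidefinite matrix. Measure the regret in $\|\cdot\|_V$.

Then there is a universal constant $C$ such that, for every $g^*$ and every $\sigma_0>0$,

$$\frac1{\sigma_0^2}\int_{\sigma_0^2}^{2\sigma_0^2}\mathbb E\,\mathrm{Reg}\ d(\sigma^2)\le\frac{C\sigma_0^2\log(\lambda_{max}/\lambda_{min})}n$$

If the penalty matrix is $\sum_{i=1}^J\lambda_i\mathbf K_i$, where the $\mathbf K_i$ are positive semidefinite with mutually orthogonal ranges and each $\lambda_i$ is tuned over this interval, the bound is multiplied by $J$.

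### Proof

The case $\mathbf K=0$ is trivial. Otherwise, diagonalize $\mathbf K$ in a basis orthonormal for $\|\cdot\|_V$, and let $a_j$ be its eigenvalues. Define $h_j,\theta_j,B,D$ as in Section 2.

The training and validation errors have independent $N(0,s)$ coordinates $\zeta_j$ and $\tilde\zeta_j$, where $s=\sigma^2/n$. Then $u_j=h_j\zeta_j-(1-h_j)\theta_j$, and

$$L'-R_s'=-2\sum_jh_j^2(1-h_j)(\zeta_j^2-s)+2\sum_jh_j(1-h_j)(1-2h_j)\theta_j\zeta_j$$

$$\hat L'-L'=2\sum_jh_j(1-h_j)(\theta_j+\zeta_j)\tilde\zeta_j$$

Both are centered Gaussian polynomials of degree two, with variance at most $Csw_s$. By hypercontractivity, (1) holds with a universal $M$. Theorem 1(a) gives the bound.

With orthogonal ranges, $L$ and $\hat L$ are sums of $J$ functions of one parameter each, so the regrets add. ∎

## 6 Appendix

### Lemma tilting

In the setting of Theorem 1, let $p(t)=\sup\{r>0:t_r\le t\}$, with $\sup\emptyset=0$. Then for all $s>0$ and $t'\in I$,

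$$R_s(t')-R_s(t_s)\ge\frac12\int_{[t_s,t']}w_s\Delta_s\,dt$$

**Proof**

Adding the optimality inequalities for $t_r$ and $t_{r'}$ gives $(r'-r)(D(t_r)-D(t_{r'}))\ge0$. So $t_r$ is nondecreasing in $r$.

The function $\Phi(r)=\min R_r$ is concave, with supergradient $D(t_r)$. For any $r_1>0$, the inequality $R_{r_1}(t')\ge\Phi(r_1)$ yields

$$R_s(t')-\Phi(s)\ge\int_s^{r_1}\big(D(t_r)-D(t')\big)\,dr$$

The integrand is nonincreasing in $r$. If $t'>t_s$, take the supremum over $r_1>s$ and apply Fubini's theorem:

$$R_s(t')-\Phi(s)\ge\int_s^\infty\big(D(t_r)-D(t')\big)_+dr=\int_{t_s}^{t'}v\,(p-s)\,dt$$

If $t'<t_s$, the supremum over $r_1<s$ gives $\int_{t'}^{t_s}v\,(s-p)\,dt$ in the same way. Thus

$$R_s(t')-\Phi(s)\ge\int_{[t_s,t']}sv\,|p/s-1|\,dt$$

Now repeat the argument for the concave function $r\mapsto\min(rB+D)$, which has supergradient $B(t_{1/r})$. Evaluating at $r=1/s$ and multiplying by $s$ gives

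$$R_s(t')-\Phi(s)\ge\int_{[t_s,t']}\beta\,|1-s/p|\,dt$$

Both $|p/s-1|$ and $|1-s/p|$ are at least $\Delta_s$. Average the two inequalities. ∎

### Lemma moments

We use Rosenthal's inequality in a Hilbert space (Pinelis, *Ann. Probab.*, 1994). For independent centered $X_i$ and $q\ge2$,

$$\mathbb E\Big\|\sum_iX_i\Big\|^q\le C_q\Big(\sum_i\mathbb E\|X_i\|^2\Big)^{q/2}+C_q\sum_i\mathbb E\|X_i\|^q$$

Let $\nu$ be a centered average over $m$ i.i.d. observations. Then:

- **(M1)** $\|\nu X\|_{L^q}\le C_q\big(m^{-1/2}\|X\|_{L^2}+m^{-1+1/q}\|X\|_{L^q}\big)$.
- **(M2)** For a bounded function $f$, $\|\nu f\|_{L^4}+\|\nu(\epsilon f)\|_{L^4}\le C\big(\|f\|/\sqrt m+\|f\|_\infty/m\big)$.
- **(M3)** For fixed vectors $f_i$, $\|\sum_i\epsilon_if_i\|_{L^8}\le C(\sum_i\|f_i\|^2)^{1/2}$.
- **(M4)** For a fixed matrix $\mathbf M$, $\|\epsilon^\top\mathbf M\epsilon-\sigma^2\mathrm{tr}\,\mathbf M\|_{L^4}\le C\|\mathbf M\|_{HS}$.

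**Proof**

(M1) and (M3) are immediate from Rosenthal's inequality. (M2) follows from (M1), the bound $\|f\|_{L^4}^2\le\|f\|\,\|f\|_\infty$, and the arithmetic-geometric mean inequality. (M4) is Whittle's inequality (*Theory Probab. Appl.*, 1960). ∎

## 7 Remaining Thoughts

We do not know whether the logarithm in Lemma 1 is needed. Theorem 2 does show that it is absent at most sample sizes, in the sense of logarithmic density. For each $g^*$ satisfying (A3), the sizes with $\mathbb E[\mathrm{Reg}_n;\Omega_n]>K/n$ have upper logarithmic density at most $C/K$.

We have proved nothing for several interacting penalties. With one penalty, distinct fits have distinct variances, so a change in sample size separates them. With two, distant fits can share both their bias and their variance, and the argument of Theorem 1 no longer applies.
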